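# THE MINIMAX RATE OF SUFFICIENT DIMENSION REDUCTION FOR CENSORED DATA WITH A SMOOTH DESIGN AND EARLY COVARIATE EFFECTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Root-$n$ theory for the central subspace of a censored failure time asks for smoothness that grows with the structural dimension $d$. We determine how much is needed, and what is lost without it. Suppose that the covariates are bounded, with a density that is smooth and positive on a ball, and that every index affects the hazard from the start of follow-up. Let the failure and censoring hazards be bounded, with Hölder smoothness $s>1$ and $r\ge0$ in the covariates and none required in time. The minimax rate is then
$$n^{-\min\{1/2,\ (d+2s+2r)/(3d+2s+2r)\}}.$$
The lower bound holds even if $d$ and the covariate distribution are known. An estimator that knows neither, but is tuned to the smoothness class, attains it without a logarithmic loss. When $s+r<d/2$, the timing of the earliest events is indispensable. Grouping the times in any fixed initial interval lowers the exponent to at most $2(s+r)/(d+2s+2r)$.

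*Key words and phrases:* Central subspace, counting process, covariate-dependent censoring, minimax lower bound, structural dimension.

## 1. Introduction

Sufficient dimension reduction (Li (1991)) looks for a few linear combinations of the covariates that carry all of their information about a response. For a fully observed response, a well-behaved covariate distribution can take the place of smoothness. Inverse regression and related moment methods reach the root-$n$ rate without estimating the link function; see Lin et al. (2021) for minimax results and Yuan et al. (2023) for known designs. Censoring that depends on the covariates disturbs this arrangement. However regular the design is at entry, the subjects who remain at risk have an unknown and possibly rough covariate distribution.

Methods for censored data therefore smooth along the indices. Xia, Zhang and Xu (2010) used local linear estimates of the hazard. Huang and Chan (2020) proposed one cross-validation criterion for the dimension, the subspace and the bandwidth, with no inverse probability weights. They stated a root-$n$ limit theorem that requires more than $d/2+3$ derivatives of the conditional means of the counting and at-risk processes. Zhao, Ma and Lu (2017) derived the efficient score and estimated it with kernels of order above $(d+1)/2$. Sun et al. (2019) gave doubly robust estimating equations, together with a version that avoids smoothing if a linearity condition holds in every risk set. These papers do not say whether growing smoothness is necessary, or what rate is possible without it.

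The closest lower bound concerns missing data. For the mean of a response missing at random, with $d$ covariates and nuisance functions of total smoothness $\sigma<d/2$, Robins et al. (2009) showed that no estimator converges faster than $n^{-2\sigma/(d+2\sigma)}$. Higher-order influence functions give the corresponding positive results (Robins et al. (2008); Liu et al. (2017)). One might therefore expect either the root-$n$ rate, because the design is regular, or the missing-data rate, because responses are lost.

In this work, we show that neither is correct when $\sigma<d/2$. For a smooth design, bounded hazards of total smoothness $\sigma$, and covariate effects that are present from the start, the minimax rate is $n^{-(d+2\sigma)/(3d+2\sigma)}$. It lies strictly between the two candidates, and its exponent exceeds $1/3$ in every dimension. The reason is that censoring needs time to distort the risk set. Early failures are few but nearly unbiased, and the rate balances these two features. Short durations play a related role in frailty models (Honoré (1990); Ishwaran (1996)).

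Section 2 describes the model. Section 3 gives the lower bounds, and Section 4 constructs an estimator of the dimension and the subspace that attains the rate. Section 5 discusses the scope of the results. The proofs are in the Appendix.

## 2. Sufficient Dimension Reduction Model and Smoothness Classes

Let $T$ be the failure time, $C$ the censoring time, and $X\in\mathbb R^p$ the covariate vector, with $p$ fixed and $T\perp\!\!\!\perp C\mid X$. Follow-up ends at time one, so $C\le1$. We observe $n$ independent copies of $(Y,\delta,X)$, where $Y=\min(T,C)$ and $\delta=1(T\le C)$, and we write $R_t=1(Y\ge t)$. The conditional hazard of $T$ satisfies
$$\lambda_T(t\mid x)=g(t,B^{\mathrm T}x),\qquad 0<t\le1,\tag{2.1}$$
where $B$ is $p\times d$ with orthonormal columns and $1\le d<p$. Put $\Lambda(t,u)=\int_0^tg(v,u)\,dv$. On $(0,1)$, the censoring time has a conditional hazard $\lambda_C(t\mid x)$, which may depend on all of $x$.

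For $\beta>0$, let $\|\cdot\|_\beta$ be the Hölder norm. It bounds the derivatives up to order $\lceil\beta\rceil-1$ and the Hölder constant, with exponent $\beta-\lceil\beta\rceil+1$, of the highest ones. Let $\|\cdot\|_0$ be the supremum norm, and let $a^{\otimes2}=aa^{\mathrm T}$. Fix $s>1$, $r\ge0$, $L>0$, $\kappa>0$ and a density $f$, and assume the following.

**A1** $X$ has density $f$, which is bounded, has bounded support, and is positive and infinitely differentiable on a neighborhood of $\{\|x\|\le\sqrt p\}$.

**A2** $\|g(t,\cdot)\|_s\le L$ for all $t$.

**A3** $\|\lambda_C(t\mid\cdot)\|_r\le L$ for all $t$.

**A4** $\int_{\|u\|\le1}\{\nabla_u\Lambda(t,u)\}^{\otimes2}du\succeq\kappa t^2I_d$ for all $t\in(0,1]$.

Let $\mathcal P_d$ be the resulting class of distributions. The hazards need only be measurable in time, and $r=0$ allows any bounded censoring hazard. Assumption A4 makes $\mathrm{span}(B)$ the central subspace for the follow-up period and says that each index acts from the start. For example, it holds for some $\kappa$ if $g(t,u)=\lambda_0(t)w(u)$, where $\lambda_0$ is bounded away from zero and the gradients of $w$ on the unit ball span $\mathbb R^d$.

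The loss of an estimator $\widehat B$ with orthonormal columns is the operator norm
$$\Delta(\widehat B,B)=\|\widehat B\widehat B^{\mathrm T}-BB^{\mathrm T}\|,$$
which equals one if the dimension is wrong. With $\sigma=s+r$, define a time window, a rate and a bandwidth by
$$t_n=n^{-(d-2\sigma)_+/(3d+2\sigma)},\qquad \varepsilon_n=(nt_n)^{-1/2},\qquad h_n=(\varepsilon_n/t_n)^{1/\sigma}.\tag{2.2}$$
Direct calculation gives
$$\varepsilon_n=n^{-\min\{1/2,\,(d+2\sigma)/(3d+2\sigma)\}}=t_nh_n^\sigma,\qquad h_n^d\le t_n\le nh_n^d,\tag{2.3}$$
with $t_n=nh_n^d$ when $2\sigma\le d$.

## 3. The Lower Bounds

**Theorem 1.** *Let $\mathcal P_d$ be defined by Assumptions* A1–A4*, with $\kappa$ sufficiently small. There is a constant $c_0>0$ such that, for all large $n$,*
$$\inf_{\widehat B}\sup_{\mathcal P_d}\ \mathrm{pr}\{\Delta(\widehat B,B)\ge c_0\varepsilon_n\}\ge\frac14.\tag{3.1}$$
*The infimum is over all estimators, including those that use $f$ and $d$.*

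The theorem holds for each $f$ satisfying A1. It covers the uniform distribution on a large ball, so the linearity condition at entry does not restore the root-$n$ rate.

The proof hides a rotation of the subspace behind selective censoring. Suppose that the two hazards share a random oscillation at scale $h$, with amplitudes $h^s$ and $h^r$. After censoring has acted for a time $t$, the average hazard among the remaining subjects has moved by order $th^\sigma$, which can imitate a rotation of that size. Correlated perturbations of two nuisance functions are due to Robins et al. (2009).

A single perturbation is not enough here, because A4 makes the rotation visible at every time scale. We renew the perturbation over a geometric sequence of periods, with a finer oscillation in each later period. Only the failures before $t_n$ are left unmasked, and there are too few of them to reveal the rotation.

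The next result shows that the rate $\varepsilon_n$ cannot be reached without the earliest events.

**Theorem 2.** *Suppose that $2\sigma<d$ and that $\kappa$ is sufficiently small. Then* (3.1) *holds for some $c_0>0$, with $\varepsilon_n$ replaced by the slower rate $n^{-2\sigma/(d+2\sigma)}$, in each of the following cases.*

(i) *Assumptions* A1–A4 *hold, and the estimator uses only $\{\max(Y_i,t_*),\delta_i,X_i\}_{i=1}^n$, for a fixed $t_*>0$.*

(ii) *The estimator is unrestricted,* A1–A3 *hold, and* A4 *is required only at $t=1$.*

Part (i) includes every method that first groups the follow-up times on a fixed grid, however fine.

## 4. The Proposed Estimator

We estimate weighted averages of $\nabla_x\lambda_T(t\mid x)$, all of which lie in $\mathrm{span}(B)$. The gradients come from local versions of Aalen's (1989) least squares regression. The neighborhoods are narrow along the current indices and wide in the other directions, as in the structure-adaptive method of Hristache et al. (2001).

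Let $A$ be a $p\times k$ working basis, complete it to an orthogonal matrix $(A,A_\perp)$, and write $u=A^{\mathrm T}x$ and $z=A_\perp^{\mathrm T}x$. Fix an integer $J$. Divide $[-1,1]^k$ into $J^k$ equal cubes, called blocks, and divide these into cubes of side $h$. Here $h$ is rounded down so that $2/(Jh)$ is an integer. A cell $c$ is the set of $x$ with $u$ in one small cube, centered at $u_c$, and $z\in[-1,1]^{p-k}$.

On $c$, let $\phi_c(x)$ list the monomials in $(u-u_c)/h$ of degree at most $q=\lceil p+\sigma\rceil$, followed by the coordinates of $z$. Set $\phi_c=0$ elsewhere. Define
$$\Gamma_c(v)=h^{-k}E\{R_v\phi_c(X)^{\otimes2}\},\qquad \gamma_c(v)=h^{-k}E\{R_v\lambda_T(v\mid X)\phi_c(X)\}.$$
Let $D\beta$ be the gradient of $\beta^{\mathrm T}\phi_c(x)$ at $x=Au_c$. The local regression gradient is $D\Gamma_c(v)^{-1}\gamma_c(v)$.

When $2\sigma<d$, a cell of side $h_n$ has an expected count of order $t_n\to0$, so this regression cannot be fitted in the usual way. We make two changes. First, on a short window $(0,t]$, we estimate the risk set by subtracting the departures from a smooth estimate $\widehat f$ of the design. Given a subsample whose size is Poisson with mean $n'$, put $\nu=n'h^k$ and
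$$\widehat\Gamma_c(v)=\begin{cases}\nu^{-1}\sum_i1(Y_i>v)\phi_c(X_i)^{\otimes2},&t=1,\\[4pt] h^{-k}\int\phi_c^{\otimes2}\widehat f\,dx-\nu^{-1}\sum_i1(Y_i<v)\phi_c(X_i)^{\otimes2},&t<1,\end{cases}$$
where $\widehat f$ is computed from other observations.

Second, we replace the matrix inverse by the adjugate. Divide $(0,t]$ into equal intervals $\mathcal I_1,\dots,\mathcal I_J$, and set
$$W_{cj}=\frac1\nu\sum_i\delta_i1(Y_i\in\mathcal I_j)\,\mathrm{adj}\{\widehat\Gamma_c(Y_i)\}\phi_c(X_i),\qquad V_{jl}=\frac{h^k}{t}\sum_{c\text{ in block }l}DW_{cj}.$$
Let $V(A,h,t)$ be the $p\times J^{k+1}$ matrix with columns $V_{jl}$.

**Proposition 1.** *Suppose that* A1–A3 *hold, and condition on $A$ and $\widehat f$. Then*
$$E(W_{cj})=\int_{\mathcal I_j}\mathrm{adj}\{E\widehat\Gamma_c(v)\}\gamma_c(v)\,dv.$$
*If $\widehat f$ is bounded on the cells and $t/\nu$ is bounded, each coordinate of $W_{cj}$ has variance $O(t/\nu)$.*

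Because $\mathrm{adj}(\Gamma)=\det(\Gamma)\Gamma^{-1}$, the adjugate only multiplies each local gradient by a positive weight, which leaves the subspace unchanged. Weighting to remove a random denominator goes back to Powell, Stock and Stoker (1989). The unbiasedness of adjugates of sums of rank-one matrices underlies the determinantal averaging of Dereziński and Mahoney (2019).

Let $\vartheta=\min(s-1,1)$ and $h^{(0)}=n^{-1/(p+2s)}$. Starting from $\eta^{(1)}=(h^{(0)})^\vartheta$, define
$$h^{(m)}=\max\{\eta^{(m)},h_n\},\qquad \eta^{(m+1)}=\max\{\eta^{(m)}(h^{(m)})^\vartheta,\varepsilon_n\}.\tag{4.1}$$
These are fixed negative powers of $n$, and they do not increase with $m$. Hence there is a $K$, not depending on $n$, such that $\eta^{(K)}=\varepsilon_n$ for every $d<p$. The procedure is as follows.

**Step a.** Take $K+1$ disjoint subsamples with independent Poisson sizes of mean $n'=n/(2K+2)$. If the sizes total more than $n$, return an arbitrary value.

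**Step b.** Compute $V(I_p,h^{(0)},1)$ from the first subsample. Let $\widehat d$ be the number of its singular values above $(h^{(0)})^{\vartheta/2}$, and let $A^{(1)}$ contain the corresponding left singular vectors. If $\widehat d\in\{0,p\}$, return $A^{(1)}$. Otherwise, evaluate (2.2) and (4.1) at $d=\widehat d$.

**Step c.** If $t_n<1$, compute a kernel density estimate $\widehat f$ from the second subsample, as specified in Appendix A.4.

**Step d.** For $m=1,\dots,K-1$, compute $V(A^{(m)},h^{(m)},t_n)$ from a new subsample, and let $A^{(m+1)}$ contain its $\widehat d$ leading left singular vectors. Return $\widehat B=A^{(K)}$.

**Theorem 3.** *Let $\mathcal P_d$ be defined by Assumptions* A1–A4*, and let $J$ be a sufficiently large constant depending only on $(p,s,r,L,\kappa)$. For every $1\le d<p$, $\inf_{\mathcal P_d}\mathrm{pr}(\widehat d=d)\to1$ and*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{\mathcal P_d}\ \mathrm{pr}\{\Delta(\widehat B,B)>M\varepsilon_n\}=0.$$
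*Thus, for $\kappa$ as in Theorem* 1*, the minimax rate is $\varepsilon_n$, and root-$n$ estimation over $\mathcal P_d$ is possible if and only if $s+r\ge d/2$.*

**Remark 1.** If the two hazards are equally smooth, the root-$n$ threshold is $s\ge d/4$. If the censoring hazard is merely bounded, it is $s\ge d/2$. A smoothness requirement that grows linearly in $d$, such as that of Huang and Chan (2020), is therefore unavoidable. In the root-$n$ range, the proof of Theorem 3 uses A4 only at $t=1$.

**Remark 2.** A censoring hazard that is bounded by $L$ and free of $x$ satisfies A3 for every $r$. Theorem 3 then gives the root-$n$ rate for all $s>1$ and all $d$. The slower rate is caused entirely by the dependence of censoring on the covariates.

## 5. Discussion

Over the classes considered here, covariate-dependent censoring can rule out root-$n$ estimation, but it cannot push the exponent below $1/3$. That protection comes from observing time continuously. For $s+r=2$ and $d=8$, the optimal exponent is $3/7$ with exact times and at most $1/3$ with grouped times. As $d$ grows, the first tends to $1/3$ and the second to zero. Two aims of Huang and Chan (2020), estimating the dimension from the data and avoiding inverse probability weights, cost nothing in the rate.

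The estimator is designed to establish the rate. It uses $s$ and $r$, and we make no claim about its constants, efficiency or finite-sample behavior. Theorem 2 is a lower bound only. Theorem 1 uses the bounded support of $X$ and the freedom of the hazards to vary in time. It leaves open whether faster rates hold in submodels such as proportional hazards.

## A. Appendix

Throughout, $C$ denotes a finite constant that may change between occurrences. It does not depend on $n$ or on the member of $\mathcal P_d$.

### A.1. Proof of Theorem 1

*Proof.* We construct two priors, indexed by $i=0,1$, and bound the Kullback–Leibler divergence between the resulting laws of the sample. Two small constants are chosen in turn, first $c$ and then $c_1$. The constants $C$ do not depend on $c_1$.

*The two subspaces.* Put $\varepsilon=c_1\varepsilon_n$ and
$$B_0=(e_1,\dots,e_d),\qquad B_1=(e_1\cos\varepsilon+e_{d+1}\sin\varepsilon,\ e_2,\dots,e_d),$$
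so that $\Delta(B_0,B_1)=\sin\varepsilon$. Let $w(u)=2+\exp(-\|u\|^2)$ and $w_i(x)=w(B_i^{\mathrm T}x)$. Let $\chi$ be $(w_0-w_1)/\varepsilon$ multiplied by a fixed smooth function that has compact support and equals one on the support of $f$. Each derivative of $\chi$ is bounded uniformly in $\varepsilon$.

Choose a smooth $\psi$, compactly supported in $(-1,1)^d$, with $\sum_{j\in\mathbb Z^d}\psi^2(u-j)=1$. A random field at scale $\rho\le1$ is
$$\zeta(u)=\sum_{j\in\mathbb Z^d}\xi_j\psi(u/\rho-j),$$
where the $\xi_j$ are independent uniform signs. For every $u$, $E\zeta(u)=0$ and $E\zeta^2(u)=1$. For every choice of signs, $\|\zeta\|_\beta\le C\rho^{-\beta}$ for $\beta\in\{0,1,r,s\}$.

*The hazards.* Let $\tau_\ell=3^{-\ell}$, and call $(\tau_\ell,3\tau_\ell]$ period $\ell$, for $\ell\ge1$. A subject at risk at $\tau_\ell$ is censored in $(\tau_\ell,2\tau_\ell]$ with probability $a_\ell(x)$. A subject at risk at $2\tau_\ell$ fails in $(2\tau_\ell,3\tau_\ell]$ with probability $b_\ell(x)$. In either case, the time is uniform on that half of the period. Equivalently, $T$ and $C$ are conditionally independent, with hazards
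$$\lambda_C(v\mid x)=\frac{a_\ell(x)}{\tau_\ell-(v-\tau_\ell)a_\ell(x)},\qquad \lambda_T(v\mid x)=\frac{b_\ell(x)}{\tau_\ell-(v-2\tau_\ell)b_\ell(x)}\tag{A.1}$$
on the first and second halves, respectively. Each hazard is zero on the other half.

If $\tau_\ell<t_n$, prior $i$ takes $a_\ell=0$ and $b_\ell=c\tau_\ell w_i$.

If $\tau_\ell\ge t_n$, which occurs only when $2\sigma<d$, we call the period perturbed. Put $\rho_\ell=(\varepsilon_n/\tau_\ell)^{1/\sigma}\le h_n$, and draw fields $\zeta_\ell$ and $\zeta_\ell'$ at scale $\rho_\ell$, all independent. Under both priors, set
$$a_\ell(x)=c\tau_\ell\{1+\rho_\ell^r\chi_\ell(x)\zeta_\ell(B_0^{\mathrm T}x)\},\qquad \chi_\ell=(1-c\tau_\ell)(c_1/c)\chi,\tag{A.2}$$
and let
$$b_\ell(x)=\begin{cases}c\tau_\ell\{w_0(x)+\rho_\ell^s\zeta_\ell(B_0^{\mathrm T}x)\}&\text{under prior }0,\\ c\tau_\ell\{w_1(x)+\rho_\ell^s\zeta'_\ell(B_1^{\mathrm T}x)\}&\text{under prior }1.\end{cases}\tag{A.3}$$

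*Membership in $\mathcal P_d$.* Under prior $i$, model (2.1) holds with $B=B_i$. If $c_1/c$ is small, the random term in the braces of (A.2) has $\|\cdot\|_r$ norm at most $1/2$. For large $n$, the expressions in the braces of (A.3) lie in $[1,4]$ and have bounded $\|\cdot\|_s$ norm as functions of the index. Hence (A.1) satisfies A2 and A3 if $c$ is small. We also take $c\le1/8$, so that $a_\ell,b_\ell\le1/2$.

Let $\theta_\ell(t)\in[0,1]$ be the fraction of the second half of period $\ell$ that has elapsed by time $t$. Then $\Lambda=-\sum_\ell\log(1-\theta_\ell b_\ell)$ and $t/9\le\sum_\ell\theta_\ell(t)\tau_\ell\le t$. It follows that
$$\nabla_u\Lambda(t,u)=t\{\omega(t,u)\nabla w(u)+O(h_n^{s-1})\},\qquad c/9\le\omega(t,u)\le2c.$$
The matrix $\int_{\|u\|\le1}(\nabla w)^{\otimes2}du$ is positive definite. Thus A4 holds for all signs when $\kappa$ is small and $n$ is large.

*Decomposition by periods.* The covariates have the same law under both priors. We reveal them first, and then reveal the follow-up in chronological order.

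In an unperturbed period, the two failure probabilities are of order $\tau_\ell$ and differ by $O(\tau_\ell\varepsilon)$. These periods contribute at most
$$Cn\varepsilon^2\sum_{\tau_\ell<t_n}\tau_\ell\le Cnt_n\varepsilon^2=Cc_1^2\tag{A.4}$$
to the divergence.

The signs of a perturbed period are independent of everything revealed earlier. Given that a subject is censored or fails in the period, the exact time has the same uniform law for all signs and under both priors. By the chain rule, it remains to compare, in each perturbed period, the joint laws of the outcomes "censored", "failed" and "survived" among the subjects at risk. Fix such a period and omit the subscript $\ell$.

Join two subjects if their covariates $x$ and $x'$ satisfy $\|B_i^{\mathrm T}(x-x')\|_\infty<2\rho$ for $i=0$ or $i=1$. Distinct components of the graph on the risk set involve disjoint sets of signs. Their outcomes are therefore independent under both priors, and their divergences add.

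*Isolated subjects.* The censoring probability of an isolated subject is $c\tau$ under both priors. Because $E\zeta^2=1$ and $\tau\rho^\sigma=\varepsilon_n$, the failure probability under prior 0 is
$$E\{(1-a)b\}=c\tau(1-c\tau)\{w_0-c_1\tau\rho^\sigma\chi\}=c\tau(1-c\tau)w_1.$$
This is also the failure probability under prior 1. Isolated subjects contribute zero.

*Larger components.* Consider a component with $m\ge2$ subjects and an outcome with $j_1$ censorings and $j_2$ failures. Given the signs, its probability under prior $i$ is $FH_i$, where
$$F=\prod_{\text{censored}}a\prod_{\text{not censored}}(1-a),\qquad H_i=\prod_{\text{failed}}b\prod_{\text{survived}}(1-b).$$
The averaged probabilities are $\pi_0=E(FH_0)$ and $\pi_1=E(F)E(H_1)$, and $\pi_1\ge C^{-m}\tau^{j_1+j_2}$.

Changing the signs changes $a$ by at most $Cc_1\tau\rho^r$, and $b$ by at most $C\tau\rho^s$. Replacing $B_0$ by $B_1$ in $b$, with the same signs, changes it by at most $C\tau\varepsilon$, because $w+\rho^s\zeta$ is uniformly Lipschitz and $X$ is bounded. Telescoping the products gives
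$$\begin{aligned}|\pi_0-\pi_1|&\le|\mathrm{cov}(F,H_0)|+E(F)\,|EH_0-EH_1|\\&\le C^m\{c_1\rho^\sigma\tau^{(j_1\vee1)+(j_2\vee1)}+\varepsilon\tau^{j_1+(j_2\vee1)}\}.\end{aligned}$$
Since $2(j\vee1)-j\ge1$ for every integer $j\ge0$,
$$\frac{(\pi_0-\pi_1)^2}{\pi_1}\le C^m(c_1^2\rho^{2\sigma}\tau^2+\varepsilon^2\tau)\le C^m\varepsilon^2.$$
Summing over the $3^m$ outcomes bounds the chi-squared divergence of the component, and hence its Kullback–Leibler divergence, by $C^m\varepsilon^2$.

*Summation.* Every component of the risk set is a connected subset of the graph on all $n$ subjects. By A1, $B_0^{\mathrm T}X$ and $B_1^{\mathrm T}X$ have bounded densities. A given tree on $m$ subjects is therefore present with probability at most $(C\rho^d)^{m-1}$. There are $m^{m-2}$ such trees, and $n\rho^d\le nh_n^d=t_n\to0$. The period thus contributes at most
$$\varepsilon^2\sum_{m\ge2}C^m\binom nm m^{m-2}(C\rho^d)^{m-1}\le Cn^2\rho^d\varepsilon^2.\tag{A.5}$$
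The scales $\rho_\ell$ form a geometric sequence bounded by $h_n$. By (2.3), the sum of (A.5) over the perturbed periods is at most $Cn^2h_n^d\varepsilon^2=Cc_1^2$.

Together with (A.4), this bounds the total divergence by $Cc_1^2$. For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/2$, so every test between the priors has average error at least $1/4$. An estimator with loss below $(\sin\varepsilon)/2$ identifies the prior. This proves (3.1). $\square$

### A.2. Proof of Theorem 2

*Proof.* In (A.2), (A.3) and the definitions of $\varepsilon$ and $\rho_\ell$, replace $\varepsilon_n$ by $n^{-2\sigma/(d+2\sigma)}$. We perturb only a fixed number of periods. In each of them, $n\rho_\ell^d\to0$ and $n^2\rho_\ell^d\varepsilon^2\le Cc_1^2$.

For (ii), perturb period 1 and set both hazards to zero before it. Assumption A4 holds at $t=1$, and (A.5) bounds the whole divergence by $Cc_1^2$.

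For (i), choose $\ell_0$ with $3\tau_{\ell_0}\le t_*$. Perturb the periods $\ell<\ell_0$, and leave the periods $\ell>\ell_0$ unperturbed. Write $\tau=\tau_{\ell_0}$ and $\rho=\rho_{\ell_0}$. The probability of being at risk at $\tau$ is
$$S_i=\prod_{\ell>\ell_0}(1-c\tau_\ell w_i)\ge1/2,$$
a fixed smooth function of $B_i^{\mathrm T}x$. In period $\ell_0$, use $b$ from (A.3) and the censoring probability $a/S_i$. Here $a$ is given by (A.2), with $\chi_{\ell_0}$ replaced by
$$\chi^*=\frac{(S_1-c\tau)(1-c\tau w_1)-(S_0-c\tau)(1-c\tau w_0)}{c^2\tau^2\rho^\sigma},$$
multiplied by the same cutoff as before. This function and each of its derivatives are $O(c_1)$. Assumptions A2–A4 follow as in Appendix A.1.

The recorded data are a function of the covariates, each subject's status at time $3\tau$, and the later follow-up. Given the signs, that status is "censored" with probability $a$, "survived" with probability $(S_i-a)(1-b)$, and "failed" otherwise. All three probabilities are bounded away from zero. By the choice of $\chi^*$, their averages agree under the two priors, so isolated subjects again contribute zero.

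For a component of size $m$, the probability of an outcome given the signs is a polynomial $Q(a,b,S)$ in the values at the $m$ subjects. Its first and second derivatives are bounded by $C^m$. Let $(a',b')$ be an independent copy of $(a,b)$ under prior 0. Suppressing $S_0$, we have
$$EQ(a,b)-EQ(a,b')=\tfrac12E\{Q(a,b)-Q(a,b')-Q(a',b)+Q(a',b')\}.$$
This is at most $C^mc_1\rho^\sigma\le C^m\varepsilon$ in absolute value. Replacing $B_0$ by $B_1$ in $b'$ and $S$ gives the probability under prior 1, and changes the value by at most $C^m\varepsilon$.

The component therefore has divergence at most $C^m\varepsilon^2$. Thus (A.5) applies to the status at time $3\tau$, as well as to each later period. The total divergence is at most $Cc_1^2$, and both parts follow by the testing argument above. $\square$

### A.3. Proof of Proposition 1

*Proof.* The subsample is a Poisson process. We use the multivariate Mecke formula (Last and Penrose (2018), Chapter 4): the expected sum of a kernel over ordered tuples of distinct points is its integral against the product of the intensity measures.

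The matrix $\widehat\Gamma_c(v)$ is a fixed matrix plus one term of rank at most one for each subject. Expand any of its minors by multilinearity in the columns. A term that uses the same subject in two columns vanishes, because those columns are proportional. Only sums over distinct subjects remain. Taking expectations and reversing the expansion gives
$$E\,\mathrm{adj}\{\widehat\Gamma_c(v)\}=\mathrm{adj}\{E\widehat\Gamma_c(v)\}.$$
Subject $i$ does not enter the sum in $\widehat\Gamma_c(Y_i)$, because the inequalities there are strict. The Mecke formula then yields the stated mean.

The same expansion writes each coordinate of $W_{cj}$ as a bounded number of sums over $m$ distinct subjects, with $m$ bounded. The kernel of such a sum is $O(\nu^{-m})$. It vanishes unless all $m$ subjects belong to $\{X\in c,\ Y\le t\}$, a set with expected count at most $C\nu t$.

In the second moment of the sum, classify pairs of tuples by the number $j$ of shared subjects. The pairs with $j=0$ give the squared mean. Hence the variance is at most
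$$C\nu^{-2m}\sum_{j=1}^m(\nu t)^{2m-j}\le C\sum_{j=1}^m(t/\nu)^j\le Ct/\nu,$$
where we used $t\le1$ and $2m-j\ge j$. $\square$

### A.4. Notation and Preliminary Lemmas

A kernel density estimator with a compactly supported polynomial kernel of order $q'$ and bandwidth $(\log n/n)^{1/(2q'+p)}$ has uniform error $O_p\{(\log n/n)^{q'/(2q'+p)}\}$ on $\{\|x\|\le\sqrt p\}$. This follows from A1, Taylor's theorem, and the uniform deviation bound of Giné and Guillou (2002). When $t_n<1$, the exponent of $\varepsilon_n$ is below $1/2$. We can therefore fix $q'$ in Step c so that, with probability tending to one,
$$\sup_{\|x\|\le\sqrt p}|\widehat f(x)-f(x)|\le\varepsilon_n.\tag{A.6}$$
Every cell lies in this ball.

The lemmas below cover two situations. In the first, $A=I_p$, there is no $z$, and we set $\eta=0$. In the second, $k=d$ and $\eta=\Delta(A,B)=\|B^{\mathrm T}A_\perp\|\le Mh$ for a constant $M$, on which $C$ may depend. In both, $h\to0$. Define
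$$G_c(v)=\nabla_x\lambda_T(v\mid Au_c),\qquad \bar V_{jl}=\frac{h^k}t\sum_{c\text{ in block }l}\int_{\mathcal I_j}\det\{\Gamma_c(v)\}G_c(v)\,dv.$$
The matrix $\bar V$ with columns $\bar V_{jl}$ has its column space in $\mathrm{span}(B)$.

**Lemma 1.** *Under* A1–A3*, the eigenvalues of $\Gamma_c(v)$ lie in $[1/C,C]$. The error $\mathcal E_c(v)=D\Gamma_c(v)^{-1}\gamma_c(v)-G_c(v)$ satisfies*
$$\|A^{\mathrm T}\mathcal E_c(v)\|\le Ch^\vartheta,\qquad \|A_\perp^{\mathrm T}\mathcal E_c(v)\|\le C\{\eta h^\vartheta+h^s(h^{q+1}+vh^r)\}.$$

*Proof.* Let $S_T(x)=\mathrm{pr}(T\ge v\mid x)$ and $S_C(x)=\mathrm{pr}(C\ge v\mid x)$. Put
$$\langle F,H\rangle=h^{-k}\int_cFH\,fS_TS_C\,dx.$$
The weight $fS_TS_C$ is bounded above and away from zero on $c$. In the coordinates $\{(u-u_c)/h,z\}$, the entries of $\phi_c$ are fixed linearly independent functions on a fixed box. This proves the eigenvalue bounds. Consequently, the coefficients in the regression of any function on $\phi_c$ are bounded by $C$ times its supremum on $c$.

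Since $B^{\mathrm T}x=B^{\mathrm T}Au+B^{\mathrm T}A_\perp z$, Assumption A2 gives, on $c$,
$$\lambda_T(v\mid x)=Q(u)+z^{\mathrm T}A_\perp^{\mathrm T}G_c(v)+e(u)+O(\eta h^\vartheta).\tag{A.7}$$
Here $Q$ is the Taylor polynomial of $u\mapsto\lambda_T(v\mid Au)$ at $u_c$, of degree $\lceil s\rceil-1$, and $|e(u)|\le Ch^s$. The regression reproduces the first two terms exactly, and their gradient at $Au_c$ is $G_c(v)$. Also, $\|A^{\mathrm T}D\|\le1/h$ and $\|A_\perp^{\mathrm T}D\|\le1$. The first error bound follows, and the last term of (A.7) contributes $O(\eta h^\vartheta)$ to the second.

It remains to bound the coefficient of $z$ in the regression of $e$. Let $\Pi$ be the projection, in $\langle\cdot,\cdot\rangle$, onto polynomials in $u$ of degree at most $q$. That coefficient equals $\Sigma^{-1}\langle z-\Pi z,e\rangle$, where $\Sigma$ is a Schur complement of $\Gamma_c(v)$, so $\|\Sigma^{-1}\|\le C$. Because $e$ depends only on $u$,
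$$\langle z-\Pi z,e\rangle=\langle\mu-\Pi\mu,e\rangle,\qquad \mu(u)=\frac{\int zfS_TS_C\,dz}{\int fS_TS_C\,dz},$$
with the integrals taken over $[-1,1]^{p-d}$.

Now $S_T(x)=S_T(Au)\{1+O(\eta)\}$, and the factor $S_T(Au)$ cancels from $\mu$. Hence $\mu=\mu_0+\mu_1+O(\eta)$, where
$$\mu_0=\frac{\int zf\,dz}{\int f\,dz},\qquad \mu_1=\frac{\int(z-\mu_0)f\,(S_C-1)\,dz}{\int fS_C\,dz}.$$
By A1, $\mu_0$ has bounded derivatives of order $q+1$ on $[-1,1]^d$, uniformly in $(A,A_\perp)$. By A3, $\|S_C-1\|_r\le Cv$, so $\|\mu_1\|_r\le Cv$ on that cube. Thus $\mu$ is within $C(h^{q+1}+vh^r+\eta)$ of a polynomial of degree at most $q$ on the cell.

The Cauchy–Schwarz inequality bounds the coefficient by $Ch^s(h^{q+1}+vh^r+\eta)$. Since $h^s\le h^\vartheta$, the second error bound follows. $\square$

**Lemma 2.** *Suppose that* A1–A4 *hold and that $J$ is a sufficiently large constant depending only on $(p,s,r,L,\kappa)$. For small $h$, the $d$th singular value of $\bar V$ is bounded away from zero, uniformly in $t\in(0,1]$.*

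*Proof.* Over an interval $\mathcal I_j$, the weight $fS_TS_C$ is multiplied by a factor in $[e^{-2L/J},1]$. Therefore, for $v\in\mathcal I_j$,
$$\det\Gamma_c(v)=\omega_{cj}\{1+O(J^{-1})\},\qquad \omega_{cj}\ge1/C.$$
Let $u_l$ be the center of block $l$, and let $\bar G_{jl}$ be the average of $\nabla_x\lambda_T(v\mid Au_l)$ over $\mathcal I_j$. The gradient is bounded and Hölder continuous with exponent $\vartheta$, so
$$\bar V_{jl}=\Big(J^{-1}h^k\sum_{c\text{ in block }l}\omega_{cj}\Big)\{\bar G_{jl}+O(J^{-\vartheta})\}.\tag{A.8}$$
The constant in this error term depends only on $(p,s,r,L)$.

Take a unit vector $b\in\mathbb R^d$. By A4, there is a point $u^*$ in the unit ball with $|b^{\mathrm T}\nabla_u\Lambda(t,u^*)|\ge\kappa't$, where $\kappa'=(2^{-d}\kappa)^{1/2}$. Hence, for some $j$, the average of $b^{\mathrm T}\nabla_ug(v,u^*)$ over $\mathcal I_j$ is at least $\kappa'$ in absolute value.

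Let $l$ be a block containing $A^{\mathrm T}Bu^*$. Then $B^{\mathrm T}Au_l=u^*+O(J^{-1}+\eta)$, so
$$|(Bb)^{\mathrm T}\bar G_{jl}|\ge\kappa'-O\{(J^{-1}+\eta)^\vartheta\}.$$
For $J$ large and $h$ small, (A.8) gives $|(Bb)^{\mathrm T}\bar V_{jl}|\ge\kappa'J^{-k-1}/C$. Because $b$ was arbitrary, the lemma follows. $\square$

**Lemma 3.** *Suppose that* A1–A3 *hold and that $t/(nh^k)$ is bounded. Put $\varepsilon=(nt)^{-1/2}$. If $t<1$, suppose also that $|\widehat f-f|\le\varepsilon\le1$ on the cells. Conditionally on $A$ and $\widehat f$, the matrix $V=V(A,h,t)$ satisfies, uniformly,*
$$\begin{aligned}\|A^{\mathrm T}(V-\bar V)\|&=O_p(h^\vartheta+\varepsilon/h),\\ \|A_\perp^{\mathrm T}(V-\bar V)\|&=O_p\{\eta h^\vartheta+h^s(h^{q+1}+th^r)+\varepsilon\}.\end{aligned}$$

*Proof.* The $O(h^{-k})$ cells are independent under Poisson sampling. By Proposition 1, each coordinate of $(h^k/t)\sum_cW_{cj}$ has variance at most
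$$Ch^{-k}(h^k/t)^2(t/\nu)\le C\varepsilon^2.$$
Moreover, $E\widehat\Gamma_c(v)=\Gamma_c(v)+O(\varepsilon)$, with no error when $t=1$. The adjugate is a polynomial in the entries, so
$$\frac{h^k}t\sum_cW_{cj}=\frac{h^k}t\sum_c\int_{\mathcal I_j}\det\{\Gamma_c(v)\}\Gamma_c(v)^{-1}\gamma_c(v)\,dv+O_p(\varepsilon),$$
where the sums run over any one block. Apply $A^{\mathrm T}D$ and $A_\perp^{\mathrm T}D$, and use Lemma 1. The number of columns of $V$ is fixed. $\square$

### A.5. Proof of Theorem 3

*Proof.* The sizes in Step a total at most $n$ with probability tending to one. We may therefore treat the subsamples as independent Poisson processes. All orders in probability below are uniform over $\mathcal P_d$.

Let $P=BB^{\mathrm T}$. Suppose that $A^+$ contains the $d$ leading left singular vectors of a matrix $V$ whose $d$th singular value is $\varsigma_d(V)>0$. Then $A^+=VU$ for a matrix $U$ of norm $1/\varsigma_d(V)$, so
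$$\Delta(A^+,B)=\|(I-P)A^+\|\le\frac{\|(I-P)V\|}{\varsigma_d(V)}.\tag{A.9}$$

The first step is to estimate the dimension. In Step b, $n(h^{(0)})^p\ge1$ and $n^{-1/2}/h^{(0)}\le\eta^{(1)}$. Lemma 3 gives $\|V-\bar V\|=O_p(\eta^{(1)})$. By Lemma 2, $\bar V$ has rank $d$, with its nonzero singular values bounded away from zero. The threshold in Step b is $(\eta^{(1)})^{1/2}$, so $\mathrm{pr}(\widehat d=d)\to1$. By (A.9), $\Delta(A^{(1)},B)=O_p(\eta^{(1)})$.

The second step is to show by induction that $\Delta(A^{(m)},B)=O_p(\eta^{(m)})$. Condition on the earlier subsamples. Work on the event that $\widehat d=d$, that (A.6) holds if $t_n<1$, and that $\eta=\Delta(A^{(m)},B)\le M\eta^{(m)}$. This event has probability arbitrarily close to one for large $M$ and $n$.

Write $A=A^{(m)}$ and $h=h^{(m)}$; rounding $h$ affects only constants. Then $\eta\le Mh$. Because $h\ge h_n$, (2.3) gives $t_n\le nh^d$ and $\varepsilon_n/h\le h^{\sigma-1}\le h^\vartheta$. We claim that
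$$h^s(h^{q+1}+t_nh^r)\le2\eta^{(m+1)}.$$
If $h=\eta^{(m)}$, the left side is at most $2h^{1+\vartheta}=2\eta^{(m)}h^\vartheta$. If $h=h_n$, then $h^{q+1}\le h^{d+r}\le t_nh^r$, and the left side is at most $2t_nh_n^\sigma=2\varepsilon_n$. This proves the claim.

Lemma 3 now gives
$$\|A^{\mathrm T}(V-\bar V)\|=O_p(h^\vartheta),\qquad \|A_\perp^{\mathrm T}(V-\bar V)\|=O_p(\eta^{(m+1)}).$$
Both terms tend to zero, so Lemma 2 keeps $\varsigma_d(V)$ away from zero with probability tending to one. Since $(I-P)\bar V=0$ and $\|(I-P)A\|=\eta$,
$$\|(I-P)V\|\le\eta\|A^{\mathrm T}(V-\bar V)\|+\|A_\perp^{\mathrm T}(V-\bar V)\|=O_p(\eta^{(m+1)}).$$
Inequality (A.9) completes the induction.

Because $K$ is fixed and $\eta^{(K)}=\varepsilon_n$, we obtain $\Delta(\widehat B,B)=O_p(\varepsilon_n)$. The last statement of the theorem follows from Theorem 1 and (2.3). $\square$
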